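\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Toe}{\boldsymbol{\Gamma}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Exact Tracking Limit of Sparse Adaptive Filters\\ with Coloured Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smallest mean square deviation with which a long, sparse, time-varying system can be tracked through a tapped delay line with coloured Gaussian input. It is an explicit function of the input spectrum, the rate at which taps appear, and the distribution of their energies. Theorem 1 shows that no causal filter does better. Theorem 2 shows that a greedy $l_0$-penalized least squares filter attains this value with $O(N)$ operations per sample. The independence assumption is not used.
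\end{abstract}

{\bf Index terms}--Sparse Systems, Adaptive Filter, Tracking, Coloured Input, $l_0$ Penalty, Mean Square Deviation.

\section{Introduction}

Sparsity aware adaptive filters, such as the $l_0$-LMS \cite{Gu}, SPARLS \cite{Babadi} and the $l_0$-RLS \cite{Tanc}, penalize the number of active taps. The mean square analyses in \cite{Su,Muk,Das} concern a fixed system and rely on the independence assumption. In particular, Das, Mukhopadhyay and Chakraborty \cite{Das} compute the steady state mean square deviation (MSD) of the $l_0$-RLS for white input, assuming that the filter has already separated the large taps from the rest. They also raise the issue of a signal-to-noise ratio that varies in time. Yet a forgetting factor is used because the system changes, and RLS is preferred to LMS because the input is coloured. The underlying question is how well a sparse system with a changing support can be tracked from coloured input, and by which filter.

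We answer this question for long filters. About $s$ of the $N$ taps are active at a time. New taps appear at random positions, which costs $R$ nats per sample to describe. Each follows a random trajectory, with normalized energy $\cE$. Let $S_x$ be the input spectrum and $\sigma_v^2$ the noise variance, and put
\[
\Psi(p)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{pS_x(\omega)}{\sigma_v^2}\Big)d\omega .
\]
The optimal steady state MSD $J^*$ is given by
\begin{equation}\label{eq:main}
\Psi(J^*)=\min_{0\le t\le\infty}\Big\{\Psi\big(E[\cE;\,\cE<t]\big)+2R\Pr(\cE\ge t)\Big\}.
\end{equation}
For example, if all taps have energy $P$ and the input is AR(1) with pole $\alpha$, then
\begin{equation}\label{eq:ar}
J^*=\min\Big\{P,\ \frac{\sigma_v^2}{\sigma_x^2}\,(e^{2R}-1)\,\frac{1-\alpha^2e^{-2R}}{1-\alpha^2}\Big\}.
\end{equation}
The optimum is attained at the same order of cost as LMS. The filter that attains it continually estimates its own signal-to-noise ratio, and it is designed to trust old data more than new data.

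Work on dynamic compressed sensing \cite{Vas,VZ,ZS,Gao} provides algorithms, sufficient conditions for stability, and lower bounds from support-aware Kalman filters. To our knowledge it does not identify the optimal error in this regime, even for white input. For a static system with independent regressors, Reeves, Xu and Zadik \cite{RXZ} show that $2s\log(N/s)/\log(1+\mathrm{SNR})$ samples is the recovery threshold when the SNR is large. No polynomial time method is known to reach that threshold, and the Lasso needs $2s\log(N-s)$ samples for support recovery \cite{Wai}. In tracking, as we show, efficient filtering loses nothing.

The mechanism behind this comes from coding theory. Staggered transmissions can be decoded one after another at capacity \cite{Fos,TS}, which is a form of spatial coupling \cite{DJM,RHV}. Related ideas are rate splitting \cite{RU} and threshold decoding of sparse regression codes \cite{JB}. Our filter has the ``fit, then search the residual'' structure of \cite{Vas}. The lower bound uses Edmonds' polymatroid argument \cite{Edm} and an entropy comparison similar to the area argument in \cite{RXZ}. In the coding results the designer chooses the coupling and a random matrix. Here the trajectories are arbitrary, the regressors are shifts of a single coloured sequence, and the quantity to be found is the causal error, including the part due to taps that are never detected.

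\section{Brief Review of the $l_0$-RLS and a Tracking Variant}

Let $\x(n)=[x(n),\dots,x(n-N+1)]^T$ and $d(n)=\x^T(n)\w_0(n)+v(n)$. The $l_0$-RLS is derived from the cost $\sum_{t\le n}\lambda^{n-t}e^2(t)+\gamma\|\w\|_0$, where $e(t)$ is the output error. When the support changes, the recent data are the least reliable, since they contain the taps that have not yet been found. If these taps are far apart and have total power $p$, the unexplained part of $d$ has spectrum $\sigma_v^2+pS_x$. We keep the $l_0$ penalty and replace the weights $\lambda^{n-t}$ by the inverse of this spectrum.

Write $\langle F\rangle=\frac1{2\pi}\int_{-\pi}^\pi F$, and let $\Toe[F]$ be the $h\times h$ Toeplitz matrix with symbol $F$. Put
\[
\M_p=\Toe\Big[\frac1{\sigma_v^2+pS_x}\Big],\qquad
\psi(p)=\Psi'(p)=\Big\langle\frac{S_x}{\sigma_v^2+pS_x}\Big\rangle .
\]
The filter has integer parameters $h,W,q$ and positive parameters $\gamma,\eta$. Let $m=Wh$. Block $b\ge1$ consists of the times $(b-1)h<t\le bh$. Its data are $\dd_b$ and the $h\times N$ matrix $\X_b$, with rows $\x^T(t)$ and columns $\x_{k,b}$. The filter keeps a list of taps, initially $L_0=\emptyset$, and its output in block 1 is zero. \emph{Stage} $\beta$ is executed at the end of block $\beta$ and uses the \emph{window} $\cW=\{b\ge1:\beta-W<b\le\beta\}$.
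\begin{enumerate}
\item For $b\in\cW$, let $\hat\w_b$ be the (minimum norm) least squares fit of $\dd_b$ supported on $L_{\beta-1}$, and let $\rr_b=\dd_b-\X_b\hat\w_b$. Let $p_b$ be the point of $\eta\mathbb Z\cap[0,\log N]$ nearest to $(\|\rr_b\|^2/h-\sigma_v^2)/\sigma_x^2$.
\item For each tap $k$, form the vector
\begin{equation}\label{eq:z}
\z_k=\Big(\x_{k,b}^T\M_{p_b}\rr_b\big/\sqrt{h\psi(p_b)}\Big)_{b\in\cW}.
\end{equation}
\item Scan $k=0,\dots,N-1$. Admit $k$ as a \emph{centre} if $\|\z_k\|^2\ge\gamma$ and $k$ is at distance at least $2m$ from all centres admitted so far at stages $\beta-2W,\dots,\beta$. Stop after $h$ admissions.
\item Let $L_\beta$ consist of the taps within distance $q$ of the centres admitted at the last $2W$ stages. During block $\beta+1$, the output $\w(n)$ is the least squares fit of $\dd_\beta$ supported on $L_\beta$, replaced by zero if its norm exceeds $N$.
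\end{enumerate}
The quantity $\|\z_k\|^2$ approximates the decrease of $\sum_b\rr_b^T\M_{p_b}\rr_b$ obtained by using tap $k$. Thus step 3 is a greedy step for a cost with penalty $\gamma\|\w\|_0$. For fixed $W,q,\eta$ and tabulated $\M_p$, a stage takes $O(Nh+h^3)$ operations. Below we have $h^2=o(N)$, so the average cost per sample is $O(N)$.

\section{Tracking Analysis}

We work under the following assumptions.
\begin{enumerate}
\item The input $x(n)$, $n\in\mathbb Z$, is stationary Gaussian with mean zero and variance $\sigma_x^2$. Its autocovariance $\rho$ decays exponentially, and $S_x>0$ everywhere. This covers all ARMA inputs without spectral zeros. The noise is white Gaussian with variance $\sigma_v^2>0$.
\item The system is a sum of \emph{pulses}:
\[
w_{0,k}(n)=s^{-1/2}\sum_{j:\,k_j=k}f_j\big((n-\tau_j)/T\big).
\]
The birth times $\tau_j$ form a Poisson process of rate $s/T$ on $(0,\infty)$. The taps $k_j$ are uniform on $\{0,\dots,N-1\}$, and the shapes $f_j$ have law $\mu$. All of these, the input and the noise are independent.
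\item The law $\mu$ is any distribution on right-continuous functions that vanish outside $[0,1)$ and have total variation at most $K$. We put $\cE=\int f^2$ and $P=E\cE$.
\item With $\Lambda=\log(N/s)$, as $N\to\infty$,
\[
s/\log N\to\infty,\qquad s\le N^\theta\ \text{ for some }\theta<\tfrac12,\qquad s\Lambda/T\to R\in(0,\infty).
\]
The objects $S_x$, $\sigma_v$ and $\mu$ stay fixed.
\end{enumerate}
Thus taps may switch, fade and change sign, and may have random amplitudes and lifetimes. Define $I^*$ and $J^*$ by
\begin{align}
\Psi(J^*)=2I^*&=\min_{\cN}\big\{\Psi(E[\cE;\cN])+2R\,\mu(\cN^c)\big\}\label{eq:set}\\
&=\min_{p\ge0}\big\{\Psi(p)-p\psi(p)+E\min(2R,\psi(p)\cE)\big\},\label{eq:pot}
\end{align}
where $\cN$ ranges over measurable sets of shapes. The two minima agree because concavity gives $\Psi(p')=\min_p\{\Psi(p)+\psi(p)(p'-p)\}$. For fixed $p$ the best set has the form $\{\cE<t\}$, which gives \eqref{eq:main}.

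If $\cE=P$ almost surely, then $J^*=\min\{P,\Psi^{-1}(2R)\}$. For AR(1) input, $u=e^{\Psi(p)}$ satisfies $u+\alpha^2/u=1+\alpha^2+(1-\alpha^2)p\sigma_x^2/\sigma_v^2$, and \eqref{eq:ar} follows. In general, $J^*$ is the minimum over $\cN$ of the solution $J$ of $\int_{E[\cE;\cN]}^J\psi=2R\mu(\cN^c)$. By Jensen's inequality for $\psi$, white input is therefore the best input of a given power.

\emph{Conventions.} We set
\begin{equation}\label{eq:par}
h=\lceil\eta T\rceil,\qquad W=\lceil\eta^{-2}\rceil,\qquad\gamma=2(1+3\kappa)^2\Lambda .
\end{equation}
Then $T\le m$, and $h$ is of order $\eta s\Lambda$. Fix $A\ge1$. The quantities $\kappa\le1/16$, $q$, $\eta$, an auxiliary $\delta$, and $N$ are chosen in this order. Each is small enough ($q$ and $N$ large enough) given the preceding ones. Constants $C,c$ and those in $O(\cdot)$ depend only on the model and on $A$. Constants $C_\eta$ may also depend on $\kappa,q,\eta$, but not on $\delta$ or $N$. A subscript set denotes restriction to those taps.

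\subsection{Detection Schedules}

The squared shapes form a totally bounded subset of $L^1$. We can therefore divide the shapes into finitely many \emph{types} $i$, of probabilities $\mu_i>0$, such that every $f$ of type $i$ satisfies
\begin{equation}\label{eq:type}
\psi(0)\int|f^2-F_i'|\le\kappa R,\qquad\text{where }F_i(a)=E\Big[\int_{-\infty}^af^2\,\Big|\,\text{type }i\Big].
\end{equation}
Put $\cE_i=F_i(\infty)$. A \emph{schedule} assigns a delay $\Delta_i\in[0,\infty]$ to each type. A pulse of type $i$ is \emph{due} at time $\tau_j+T\Delta_i$. Define, for $u\ge0$ and for finite $\Delta_i$ respectively,
\begin{equation}\label{eq:prof}
p(u)=\sum_i\mu_iF_i(\Delta_i-u),\qquad y_i=\int_0^{\Delta_i}F_i'(a)\,\psi\big(p(\Delta_i-a)\big)\,da .
\end{equation}
Here $p(u)$ is the power that pulses not yet due contribute to a sample of age $uT$. It is nonincreasing and $K^2$-Lipschitz. The number $y_i$ measures the evidence that a pulse has gathered when it falls due. Detection will require $y_i>2R$.

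\begin{lemma}\label{lem:sched}
(a) There is a schedule with $y_i=2R(1+10\kappa)$ whenever $\Delta_i<\infty$, and $\Psi(p(0))\le2I^*+21\kappa R$.

(b) There is a schedule with all $\Delta_i$ finite, all $y_i\le2R$, and $\sum_i\mu_iy_i\ge2(1-\kappa)I^*$.
\end{lemma}

\begin{proof}
We start with a general construction. Let $\mathcal D$ be a set of types, let $p_0\ge0$, and put $G(\cB)=\Psi(p_0+\sum_{\cB}\mu_i\cE_i)-\Psi(p_0)$. Suppose that targets $y_i^\circ>0$ satisfy
\begin{equation}\label{eq:feas}
\sum_{i\in\cB}\mu_iy_i^\circ<G(\cB)\qquad\text{for all nonempty }\cB\subset\mathcal D .
\end{equation}
For $\Delta\in[0,\infty)^{\mathcal D}$ let $p(u)=p_0+\sum_{\mathcal D}\mu_iF_i(\Delta_i-u)$ and
\[
H(\Delta)=\int_0^\infty\big[\Psi(p(u))-\Psi(p_0)\big]du-\sum_{\mathcal D}\mu_iy_i^\circ\Delta_i .
\]
With $\cB_u=\{i:\Delta_i>u\}$, the integrand is at least $G(\cB_{u+1})$. Hence
\[
H(\Delta)\ge\int_0^\infty\Big[G(\cB_u)-\sum_{\cB_u}\mu_iy_i^\circ\Big]du-G(\mathcal D).
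\]
By \eqref{eq:feas} this tends to infinity with $\max_i\Delta_i$, so $H$ has a minimizer. Dominated convergence gives $\partial H/\partial\Delta_i=\mu_i(y_i-y_i^\circ)$, which is negative at $\Delta_i=0$. The minimizer is thus interior, and there $y_i=y_i^\circ$ for all $i\in\mathcal D$. Moreover,
\begin{equation}\label{eq:area}
\sum_{\mathcal D}\mu_iy_i=-\int_0^\infty p'(u)\psi(p(u))\,du=\Psi(p(0))-\Psi(p_0).
\end{equation}

(a) Let $y=2R(1+10\kappa)$. Among the sets of types that minimize $\Psi(\sum_\cN\mu_i\cE_i)+y\mu(\cN^c)$, take a maximal one, $\cN$. Give its types infinite delay. Maximality yields \eqref{eq:feas} with $\mathcal D=\cN^c$, $p_0=\sum_\cN\mu_i\cE_i$ and $y_i^\circ=y$. By \eqref{eq:area}, $\Psi(p(0))$ equals the minimum value. This value is \eqref{eq:pot} with $y$ in place of $2R$ and $\cE_i$ in place of $\cE$. By \eqref{eq:type}, it is at most $2I^*+20\kappa R+\kappa R$.

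(b) Take $p_0=0$. Maximize $\sum\mu_iy_i'$ subject to $0\le y_i'\le2R$ and $\sum_\cB\mu_iy_i'\le G(\cB)$ for all $\cB$. Every type with $y_i'<2R$ belongs to a set whose constraint is tight. Since $G$ is submodular, the union $\cN$ of the tight sets is tight. So $\sum\mu_iy_i'=G(\cN)+2R\mu(\cN^c)\ge2I^*$ by \eqref{eq:set}. Apply the construction to $\mathcal D=\{i:y_i'>0\}$ with $y_i^\circ=(1-\kappa)y_i'$, and give the other types delay zero.
\end{proof}

\subsection{Statistics of One Window}

Fix one of these schedules, and take $\eta$ so small that $T\Delta_i\le(W-1)h$ for all finite delays. Fix a stage $\beta$. Let $\cP$ be the set of pulses born in $((\beta-4W)h,\beta h]$, and $U$ the set of their taps. Every pulse that is nonzero in the window was born after $(\beta-2W)h$. We use four terms.
\begin{itemize}
\item A set of taps is \emph{$D$-spread} if any $2m$ consecutive taps include at most $D$ of its elements.
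\item A set is \emph{separated} if it is 1-spread.
\item A pulse of $\cP$ is \emph{crowded} if another pulse of $\cP$ lies at tap distance less than $5m$.
\item A tap is \emph{idle} at stage $\beta$ if no pulse born in $((\beta-2W)h,\beta h]$ lies within distance $q$ of it.
\end{itemize}

\begin{lemma}\label{lem:conf}
There is $D=D(\theta,A)$ such that the following hold with probability at least $1-N^{-A-10}$, for all times $t,t'$ in the window.

(P1) $|\cP|\le C_\eta s$, any $2m$ consecutive taps carry at most $D$ pulses of $\cP$, and at most $\delta s$ pulses are crowded.

(P2) $\|\w_0(t)\|=O(1)$, and $\|\w_0(t)-\w_0(t')\|=O(\sqrt\eta)$ if $|t-t'|\le2h$.

(P3) The sum of $s^{-1}f_j((t-\tau_j)/T)^2$ over the pulses not due before block $\beta$ is at most $p((\beta h-t)/T)+O(\eta)$.
\end{lemma}

\begin{proof}
The bound on $|\cP|$ is a Poisson tail bound. Since $\theta<1/2$, we have $C_\eta sm/N\le N^{-c}$. A union bound over intervals of taps then gives $D$.

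Place the pulses one at a time, and let $Y$ count those that land at distance less than $5m$ from an earlier one. Then $\Pr(Y\ge\delta s/3)\le2^{C_\eta s}N^{-c\delta s/3}\le e^{-s}$. The pulses not counted by $Y$ are at least $5m$ apart, so at most $3Y$ pulses are crowded.

By (P1) and Cauchy--Schwarz, the squared norms in (P2) are at most $D$ times the Poisson sums of $s^{-1}f_j^2$ and of $s^{-1}(\text{increment of }f_j)^2$. These sums have means at most $K^2$ and $2K^2h/T$. The sum in (P3) has mean at most $p((\beta h-t)/T)+K^2h/T$. All summands are $O(1/s)$, so by Bernstein's inequality a deviation of $\eta$ has probability at most $2e^{-s/C_\eta}$. As $s/\log N\to\infty$, we may take a union bound over $t,t'$.
\end{proof}

For the rest of this subsection we condition on pulses satisfying (P1)--(P3). We need three facts.

First, let $\uu(t)$ be deterministic and supported on a fixed $D'$-spread set. The vector $\mathbf y=(\x^T(t)\uu(t))_t$, with $t$ in the window, satisfies
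\begin{equation}\label{eq:cov}
\|\Cov(\mathbf y)\|\le D'\,\max S_x\,\max_t\|\uu(t)\|^2 .
\end{equation}
Indeed, in $\sum_ta(t)y(t)=\sum_\tau x(\tau)\sum_ta(t)u_{t-\tau}(t)$ each inner sum has at most $D'$ nonzero terms, and Cauchy--Schwarz applies. Columns of taps at distance at least $3m/2$ have cross-covariances $O(e^{-cm})$. This is smaller than any power of $N$, and we call such terms negligible.

Second, for a standard Gaussian vector $\mathbf g$ and a symmetric matrix $\mathbf H$, we have $\Pr(\mathbf g^T\mathbf H\mathbf g-\tr\mathbf H>2\|\mathbf H\|_F\sqrt z+2\|\mathbf H\|z)\le e^{-z}$ \cite[Example 2.12]{BLM}. Let $\mathbf y,\rr$ be centred and jointly Gaussian, of length at most $m$, with covariances $\mathbf C_y,\mathbf C_r,\mathbf C_{ry}$. Put $B=\|\M\|(\|\mathbf C_y\|\|\mathbf C_r\|)^{1/2}$ for a symmetric matrix $\M$. The inequality gives
\begin{equation}\label{eq:chaos}
\Pr\big(|\mathbf y^T\M\rr-E\,\mathbf y^T\M\rr|>\sqrt{2Vz}+2Bz\big)\le2e^{-z},
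\end{equation}
where the variance $V$ satisfies, by Wick's formula,
\begin{equation}\label{eq:var}
V\le\tr(\mathbf C_y\M\mathbf C_r\M)+\|\M\|^2\|\mathbf C_{ry}\|_F^2\le2mB^2 .
\end{equation}

Third, $S_x$ is analytic in a strip. So the Fourier coefficients of $1/(\sigma_v^2+pS_x)$ decay exponentially, uniformly for bounded $p$. For a fixed number of such symbols, expanding the trace gives $\tr\prod_l\Toe[F_l]=h\langle\prod_lF_l\rangle+O(1)$.

Let $\bar\w_b$ be the average of $\w_0(t)$ over block $b$. For $\cS\subset U$ define the ideal residual and the missing power,
\[
\bar\rr_b=\dd_b-\X_b(\bar\w_b)_\cS,\qquad\pi_b=\|(\bar\w_b)_{\cS^c}\|^2 .
\]
Thus $\bar r(t)=\x^T(t)\uu(t)+v(t)$, where $\uu(t)=(\bar\w_b)_{\cS^c}+(\w_0(t)-\bar\w_b)$. The second summand has norm $O(\sqrt\eta)$. The part of the first summand on taps of crowded pulses has norm $O(\sqrt\delta)$. Its other taps have negligible cross-covariances. Hence \eqref{eq:cov} gives, in operator norm,
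\begin{equation}\label{eq:rcov}
\Cov(\bar\rr_b)=\Toe[\sigma_v^2+\pi_bS_x]+O(\sqrt\eta).
\end{equation}
Call levels $p_b\in\eta\mathbb Z$, $p_b\ge0$, \emph{admissible} if $|p_b-\pi_b|\le C_1\sqrt\eta$ for all $b\in\cW$. Here $C_1\ge1$ is a constant determined by the error term in \eqref{eq:rcov}. Let $p_{\max}$ be a constant that bounds all admissible levels and also the unconditional mean of $\|\w_0(t)\|^2+1$. For admissible levels, define $\bar\z_k$ by \eqref{eq:z} with $\bar\rr_b$ in place of $\rr_b$, and let $\tilde\z_k=\bar\z_k-E\bar\z_k$.

\begin{lemma}\label{lem:win}
Fix $\cS\subset U$ and admissible levels.

(a) If $\cB$ is separated, $1\le|\cB|\le\lceil\delta s\rceil$ and $0<z\le2|\cB|\Lambda$, then
\[
\Pr\Big(\sum_{k\in\cB}\|\tilde\z_k\|^2>2(1+\kappa)z\Big)\le e^{-z+C_\eta|\cB|}.
\]

(b) If $k$ is idle, then $\|E\bar\z_k\|\le\kappa\sqrt\Lambda$.

(c) Suppose that $\cS$ contains the taps of all but $2W(2W+3)\delta s$ of the pulses born after $(\beta-2W)h$ and due before block $\beta$. Then, throughout the window,
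\begin{equation}\label{eq:miss}
\|\w_0(t)_{\cS^c}\|^2\le p((\beta h-t)/T)+O(\eta).
\end{equation}
Moreover, every uncrowded pulse $j$ of type $i$ that is due in block $\beta$ and has $k_j\notin\cS$ satisfies $\|E\bar\z_{k_j}\|^2\ge(y_i/R-2\kappa)\Lambda$.
\end{lemma}

\begin{proof}
(a) Fix a unit vector $\phi=(\phi_{k,b})\in\mathbb R^{\cB\times\cW}$. Then $\sum\phi_{k,b}\bar z_{k,b}=\mathbf y^T\M\bar\rr$, where $\M=\mathrm{diag}(\M_{p_b})$ and
\[
y(t)=\sum_{k\in\cB}\phi_{k,b}\,x(t-k)/\sqrt{h\psi(p_b)}\qquad(t\text{ in block }b).
\]
By \eqref{eq:cov}, $\|\mathbf C_y\|=O(1/h)$ and $\|\mathbf C_r\|=O(1)$. Because $\cB$ is separated and $\rho$ decays exponentially, $\mathbf C_y$ equals the block diagonal matrix with blocks $\|\phi_{\cdot,b}\|^2\Toe[S_x]/(h\psi(p_b))$, up to entries of total absolute value at most $C_\eta/h$. By \eqref{eq:rcov}, admissibility and the trace formula,
\[
\tr(\mathbf C_y\M\mathbf C_r\M)=\sum_b\frac{\|\phi_{\cdot,b}\|^2}{\psi(p_b)}\Big\langle\frac{S_x(\sigma_v^2+p_bS_x)}{(\sigma_v^2+p_bS_x)^2}\Big\rangle+O(\sqrt\eta)=1+O(\sqrt\eta).
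\]
Only the pulses at distance less than $2m$ from $\cB$ contribute non-negligibly to $\mathbf C_{ry}$. There are at most $2D|\cB|$ of them, each of amplitude $O(s^{-1/2})$. So \eqref{eq:cov} gives
\[
\|\mathbf C_{ry}\|_F^2\le m\|\mathbf C_y\|\,O(|\cB|/s)+o(1)\le C_\eta\delta .
\]
Also $Bz\le C_\eta\sqrt{\delta z}$. The deviation in \eqref{eq:chaos} is therefore at most $\sqrt{2z}\,(1+O(\sqrt\eta))$. A union bound over a $\kappa/8$-net of the unit sphere, of size $e^{C_\eta|\cB|}$, proves (a).

(b) We have
\[
E[\x_{k,b}^T\M_p\bar\rr_b]=\sum_{k'}\ \sum_{t,t'\text{ in block }b}\M_p(t,t')\,\rho(t-t'-k+k')\,u_{k'}(t').
\]
The term $k'$ is $O(he^{-c|k-k'|}\max_{t'}|u_{k'}(t')|)$. A pulse is nonzero in at most $T/h+2$ blocks, so pulse $j$ contributes a vector of norm $O(\sqrt{T/s}\,e^{-c|k-k_j|})$ to $E\bar\z_k$. For idle $k$, (P1) now gives $\|E\bar\z_k\|=O(e^{-cq}\sqrt\Lambda)+o(1)$. Take $q$ large.

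(c) The crowded and the exceptional pulses contribute at most $C_\eta\delta$ to the left side of \eqref{eq:miss}. The others are bounded by (P3). This proves \eqref{eq:miss}. By convexity and admissibility, $p_b\le p((\beta h-t)/T)+O(\sqrt\eta)$ for every $t$ in block $b$.

Let $k=k_j$. In the formula of part (b), the term $k'=k$ equals $h\psi(p)\bar w_{b,k}+O(s^{-1/2})$, and the other terms are negligible. Replacing the square of each block average by the average of the squares costs $O(h/s)=O(\eta\Lambda)$ in total, since $f_j$ has variation at most $K$. Hence
\[
\|E\bar\z_k\|^2\ge\sum_{b\in\cW}\psi(p_b)\sum_{t\text{ in block }b}w_{0,k}(t)^2-O(\eta\Lambda).
\]
All positive times with $a=(t-\tau_j)/T\in[0,\Delta_i]$ lie in the window, and they satisfy $(\beta h-t)/T\ge\Delta_i-a$. Since $\psi$ is decreasing and Lipschitz, a Riemann sum gives
\[
\|E\bar\z_k\|^2\ge\frac Ts\Big(\int_0^{\Delta_i}f_j(a)^2\psi\big(p(\Delta_i-a)\big)\,da-O(\sqrt\eta)\Big).
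\]
The claim follows from \eqref{eq:type} and $T/s\sim\Lambda/R$.
\end{proof}

The list of the filter depends on all past data, and on a delay line those data overlap with the present ones. We handle this by bounds that hold for all relevant lists at once. Write $[Y]=(Y-EY)/h$. For a set of taps $\cF$, let $U_\cF$ be the set of taps within distance $2q$ of $U\cup\cF$.

\begin{lemma}\label{lem:unif}
With conditional probability at least $1-e^{-s}$, the following hold simultaneously for all $\cS\subset U$, all $b\in\cW$, all $\M\in\{\mathbf I\}\cup\{\M_p:p\in\eta\mathbb Z\cap[0,p_{\max}]\}$, and all 2-spread $\cF$ with $|\cF|\le(2W+1)\lceil\delta s\rceil$.

(G1) $|[\bar\rr_b^T\M\bar\rr_b]|\le\delta$ and $\|[\X_b^T\M\bar\rr_b]_U\|\le\delta$.

(G2) $\|[\X_b^T\M\bar\rr_b]_{U_\cF}\|\le C_\eta\sqrt\delta$ and $\|[\X_b^T\M\X_b]_{U_\cF\times U_\cF}\|\le C_\eta\sqrt\delta$.

(G3) $\sum_{k\in\cB}\|\tilde\z_k\|^2\le2(1+\kappa)^2|\cB|\Lambda$ for all admissible levels and all separated $\cB$ with $|\cB|=\lceil\delta s\rceil$.
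\end{lemma}

\begin{proof}
The sets $U_\cF$ are $C_\eta$-spread and have at most $C_\eta s$ elements. So the choices of $\cS$, $b$, $\M$, the levels, and test vectors from a $1/4$-net number at most $e^{C_\eta s}$. The number of sets $\cF$ is at most $e^{C_\eta\delta h}$. By \eqref{eq:cov}--\eqref{eq:var}, each centred form divided by $h$ is at most $C_\eta(\sqrt{z/h}+z/h)$, except with probability $2e^{-z}$. Take $z=C_\eta s=o(h)$ for (G1), and $z=C_\eta\delta h$ for (G2).

For (G3), use Lemma \ref{lem:win}(a) with $z=(1+\kappa)|\cB|\Lambda$. There are at most $\exp(|\cB|(\Lambda+1+\log(1/\delta)))$ sets $\cB$, and the surplus $\kappa|\cB|\Lambda$ dominates $C_\eta s$ as $N\to\infty$.
\end{proof}

Call a stage \emph{good} if (P1)--(P3) and (G1)--(G3) hold. This event does not refer to the state of the filter.

\subsection{Lower Bound on the Mean Square Deviation}

\begin{theorem}\label{thm:low}
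Suppose that assumptions 1--4 hold and that $n=n(N)$ satisfies $n/T\to\infty$. Let $\w(t)$ be any function of the whole input sequence and of $d(1),\dots,d(t)$. Then
\[
\liminf_{N\to\infty}\frac1n\sum_{t=1}^nE\|\w(t)-\w_0(t)\|^2\ge J^* .
\]
\end{theorem}

\begin{proof}
We may assume that $\w(t)$ is the posterior mean and that $h$ divides $n$. Let $\bar J$ be the average MSD in the statement. Let $I_n$ be the mutual information between the pulses and $d(1),\dots,d(n)$, given $x$. We bound $I_n$ from both sides.

\emph{Step 1: $I_n\ge n(I^*-O(\kappa))$.} Use the schedule of Lemma \ref{lem:sched}(b). Let $\mathcal M$ denote all birth times and shapes, and order the pulses by due time. Since the taps are uniform and independent of $(\mathcal M,x)$, the chain rule gives
\begin{equation}\label{eq:chain}
I_n\ge E\sum_j\big(\log N-H_j\big).
\end{equation}
Here $H_j$ is the conditional entropy of $k_j$ given $x$, $d$ and the taps of the earlier pulses, computed for the given value of $\mathcal M$. Every term is nonnegative.

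Consider a pulse $j$ of type $i$ that is due in a block $\beta$ with $W\le\beta\le n/h$. Let $\cS$ consist of the taps of the pulses of $\cP$ due before block $\beta$, and let $p_b$ be $\pi_b$ rounded to $\eta\mathbb Z$. With probability $1-O(C_\eta s^2/N)=1-o(1)$, no two pulses of $\cP$ share a tap. In that case the vectors $\bar\z_k$ can be computed from the conditioning variables. Assume $y_i/R\ge3\kappa$, since otherwise the bound \eqref{eq:fano} below is trivial. Form the candidate set
\[
\mathcal L_j=\Big\{k:\ \|\bar\z_k\|>\big(\sqrt{y_i/R-2\kappa}-\kappa\big)\sqrt\Lambda\Big\}.
\]
Let $\Omega_j$ be the event that (P1)--(P3) hold, no tap is shared, $j$ is uncrowded, and $k_j\in\mathcal L_j$. Given the first three conditions, the last holds with probability $1-o(1)$, by Lemma \ref{lem:win}(a),(c).

By Lemma \ref{lem:win}(a),(b), an idle tap belongs to $\mathcal L_j$ with probability at most $C_\eta e^{-z_i}$, where
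\[
z_i=\frac{(\sqrt{y_i/R-2\kappa}-2\kappa)^2}{2(1+\kappa)}\,\Lambda=\Big(\frac{y_i}{2R}-O(\kappa)\Big)\Lambda,\qquad z_i\le\Lambda .
\]
At most $C_\eta s=C_\eta Ne^{-\Lambda}$ taps are not idle. Thus $E[|\mathcal L_j|;\Omega_j\mid\mathcal M]\le C_\eta Ne^{-z_i}$. Revealing the indicator of $\Omega_j$ and using Jensen's inequality, we obtain
\begin{equation}\label{eq:fano}
\log N-H_j\ge\Big(\frac{y_i}{2R}-O(\kappa)\Big)\Lambda-C_\eta-\Pr(\Omega_j^c\mid\mathcal M)\log N .
\end{equation}
On average, $\mu_ish/T$ pulses of type $i$ are due in block $\beta$. The expected number of pulses due in that block for which $\Omega_j$ fails is at most $(\delta+o(1))s$. Since $\log N\le2\Lambda$ and $s\Lambda/T\to R$, the block contributes at least $h(\frac12\sum_i\mu_iy_i-O(\kappa))$ to \eqref{eq:chain}. Summing over the blocks completes Step 1.

\emph{Step 2: $I_n\le n(\frac12\Psi(\bar J)+O(\sqrt\eta))$.} Write $\mathsf h$ for differential entropy. Then
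\begin{equation}\label{eq:ent}
I_n=\sum_b\mathsf h(\dd_b\mid x,\dd_1,\dots,\dd_{b-1})-\frac n2\log(2\pi e\sigma_v^2).
\end{equation}
The first block contributes $O(h)=o(n)$. For $b\ge2$, let $t_b$ be a time in block $b-1$ at which the MSD is smallest, and call that MSD $J_b$. Let $L=\{k:|w_k(t_b)|>\delta/\sqrt s\}$. This set is known given the conditioning in \eqref{eq:ent}, and $E|L|=O(s/\delta^2)$.

If stage $b$ is good, let $\mathbf a$ be $(\bar\w_b)_L$ with each entry rounded towards zero to a multiple of $\delta/\sqrt s$. Otherwise let $\mathbf a=0$. An integer $l$ has a prefix code of $2+|l|$ bits, and $\|\mathbf a\|=O(1)$. So $\mathbf a$ has conditional entropy $O(s/\delta^2)=o(h)$.

Put $\rr=\dd_b-\X_b\mathbf a$, and let $p\in\eta\mathbb Z\cap[0,p_{\max}]$ be nearest to $\bar J$. Conditioning on $\mathbf a$ and comparing with a Gaussian density gives
\begin{equation}\label{eq:gauss}
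\mathsf h(\dd_b\mid x,\dd_1,\dots,\dd_{b-1})\le o(h)+\frac h2\log2\pi-\frac12\log\det\M_p+\frac12E[\rr^T\M_p\rr].
\end{equation}
By Szeg\H{o}'s theorem \cite{Gray}, $-\log\det\M_p=h\langle\log(\sigma_v^2+pS_x)\rangle+o(h)$.

On a good stage take $\cS=L\cap U$. Then $\rr=\bar\rr_b+\X_b\mathbf e$, where $\mathbf e$ is supported on $U$ and $\|\mathbf e\|\le C_\eta\delta$. By (G1), (G2) and \eqref{eq:rcov},
\[
\rr^T\M_p\rr/h=1+\psi(p)(\pi_b-p)+O(\sqrt\eta).
\]
Also, by (P2) and the definition of $L$,
\[
\sqrt{\pi_b}\le\|\w(t_b)-\w_0(t_b)\|+O(\sqrt\eta)+\delta\sqrt{|U|/s}.
\]
A stage is not good with probability $o(1)$, and then $\rr=\dd_b$. The unconditional fourth moment of $\|\w_0(t)\|$ is $O(1)$, so $E\|\dd_b\|^4=O(h^2)$, and this case contributes $o(h)$. Hence the right side of \eqref{eq:gauss} is at most
\[
\frac h2\Big(\log(2\pi e\sigma_v^2)+\Psi(p)+\psi(p)(J_b-p)+O(\sqrt\eta)\Big).
\]
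The average of the $J_b$ is at most $\bar J+o(1)$, and $|p-\bar J|\le\eta$. Substitution in \eqref{eq:ent} completes Step 2.

Together the two steps give $\Psi(\bar J)\ge2I^*-O(\kappa)$ for large $N$. Since $\kappa$ is arbitrary, the theorem follows.
\end{proof}

\section{Steady State Mean Square Performance of the Tracking Filter}

\begin{theorem}\label{thm:up}
Suppose that assumptions 1--4 hold, and fix $\varepsilon>0$ and $A\ge1$. Run the filter of Section II with the parameters \eqref{eq:par}. If $\kappa$ is small enough, then $q$ large enough, and then $\eta$ small enough, we have
\[
\limsup_{N\to\infty}\ \max_{1\le n\le N^A}E\|\w(n)-\w_0(n)\|^2\le J^*+\varepsilon .
\]
The filter uses $O(N)$ operations per sample on average and does not use the law $\mu$.
\end{theorem}

\begin{proof}
Use the schedule of Lemma \ref{lem:sched}(a). It enters only the analysis. By Lemmas \ref{lem:conf} and \ref{lem:unif}, all stages up to time $N^A+h$ are good with probability $1-O(N^{-10})$. We work on this event, and the argument is then deterministic.

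Call a pulse due in block $\beta$ \emph{caught} if a centre within distance $q$ of its tap was admitted at a stage $\beta'\le\beta$ with $\beta'h\ge\tau_j$. We prove by induction that at every stage $\beta$:
\begin{itemize}
\item[(i)] at most $\delta s$ of the admitted centres are idle;
\item[(ii)] all but $(2W+3)\delta s$ of the pulses due in block $\beta$ are caught.
\end{itemize}
Assume this for all earlier stages. Let $L=L_{\beta-1}$ and $\cS=L\cap U$. Let $\cF_0$ consist of the centres of $L$ that were idle when admitted. This set is separated and has at most $2W\delta s$ elements. Every other centre of $L$ lies within distance $q$ of a pulse of $\cP$. Hence $L\subset U_{\cF_0}$.

A caught pulse that was born after $(\beta-2W)h$ and was due before block $\beta$ still has its tap in $L$. So by (ii) the hypothesis of Lemma \ref{lem:win}(c) holds.

\emph{The least squares step.} Write $\hat\w_b=(\bar\w_b)_\cS+\mathbf e_b$, with $\mathbf e_b$ supported on $L$. The normal equations read
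\[
(\X_b^T\X_b)_{L\times L}\,(\mathbf e_b)_L=(\X_b^T\bar\rr_b)_L .
\]
In what follows, expectations are taken for fixed sets and levels, as in Lemma \ref{lem:unif}. Let $\mathbf R_x=E[\x(t)\x^T(t)]$. Then $E[\X_b^T\X_b]/h=\mathbf R_x\succeq(\min S_x)\mathbf I$ and $E[\X_b^T\bar\rr_b]/h=\mathbf R_x(\bar\w_b)_{\cS^c}$.

Consider a pulse of $\cP$ whose tap is not in $L$ but is at distance less than $2m$ from a centre of $L$. Either the pulse is crowded or that centre is in $\cF_0$. There are at most $C_\eta\delta s$ such pulses, so $\|(\mathbf R_x(\bar\w_b)_{\cS^c})_L\|\le C_\eta\sqrt\delta$. With (G2), this gives
\begin{equation}\label{eq:e}
\|\mathbf e_b\|\le C_\eta\sqrt\delta .
\end{equation}
Since $\rr_b=\bar\rr_b-\X_b\mathbf e_b$, it follows from (G1), (G2) and \eqref{eq:rcov} that $\|\rr_b\|^2/h=\sigma_v^2+\sigma_x^2\pi_b+O(\sqrt\eta)$. The levels computed by the filter are therefore admissible, for a suitable $C_1$.

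Call a tap \emph{eligible} if it is at distance at least $2m$ from all centres of $L$. The entries of $E[\X_b^T\M_{p_b}\X_b]$ between eligible taps and $L$ are negligible. Let $\cF\supset\cF_0$ be as in Lemma \ref{lem:unif}, and let $\cB\subset U_\cF$ consist of eligible taps. Combining (G2) with \eqref{eq:e} gives
\begin{equation}\label{eq:pert}
\sum_{k\in\cB}\|\z_k-\bar\z_k\|^2\le C_\eta\delta^2s\Lambda .
\end{equation}
The factor $\delta^2$ is what prevents false admissions from multiplying.

\emph{Proof of (i).} Suppose that a set $\cB$ of $\lceil\delta s\rceil$ idle centres is admitted. It is separated and consists of eligible taps. Apply (G3), Lemma \ref{lem:win}(b), and \eqref{eq:pert} with $\cF=\cF_0\cup\cB$. For small $\delta$ we get
\[
\Big(\sum_{k\in\cB}\|\z_k\|^2\Big)^{1/2}\le\big((1+\kappa)\sqrt2+\kappa+C_\eta\sqrt\delta\big)\sqrt{|\cB|\Lambda}<\sqrt{\gamma|\cB|}.
\]
This contradicts the admission rule, so (i) holds. In particular, at most $|\cP|+\delta s<h$ centres are admitted, and the scan is completed.

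\emph{Proof of (ii).} By (G1) and \eqref{eq:pert}, the sum of $\|\z_k-E\bar\z_k\|^2$ over the eligible $k\in U$ is at most $C_\eta\delta^2s\Lambda$. So at most $\delta s$ of these taps have $\|\z_k-E\bar\z_k\|>\kappa\sqrt\Lambda$. Among the pulses due in block $\beta$, discard the following:
\begin{itemize}
\item the crowded ones, at most $\delta s$;
\item the uncrowded ones on the taps just described, at most $\delta s$;
\item the uncrowded ones at distance less than $2m$ from a centre that was idle when admitted at a stage in $[\beta-2W,\beta]$, at most $(2W+1)\delta s$.
\end{itemize}
Let $j$ be a remaining pulse. Suppose that no centre admitted at these stages is at distance less than $2m$ from $k_j$. Then $k_j$ is eligible and lies outside $\cS$. Lemma \ref{lem:win}(c) gives
\[
\|E\bar\z_{k_j}\|^2\ge2(1+9\kappa)\Lambda\ge2(1+4\kappa)^2\Lambda .
\]
Hence $\|\z_{k_j}\|^2\ge\gamma$, and the scan admits $k_j$, a contradiction.

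So there is such a centre, admitted at some stage $\beta'$, and it was not idle. It lies within distance $q$ of a pulse of $\cP$ born by time $\beta'h$. As $j$ is uncrowded, that pulse is $j$. Thus $j$ is caught, and the induction is complete.

\emph{The deviation.} For $n$ in block $\beta\ge2$, the fit on $L_{\beta-1}$ used as output is the vector $\hat\w_{\beta-1}$ above. By \eqref{eq:miss}, (P2) and \eqref{eq:e},
\[
\|\hat\w_{\beta-1}-\w_0(n)\|\le\|\w_0(n)_{\cS^c}\|+\|\w_0(n)-\bar\w_{\beta-1}\|+\|\mathbf e_{\beta-1}\|\le\sqrt{p(0)}+O(\sqrt\eta).
\]
In particular, the fit is not replaced by zero. In block 1 the same bound follows from \eqref{eq:miss} with $\cS=\emptyset$. Lemma \ref{lem:sched}(a) gives $p(0)\le J^*+O(\kappa)$. The event that some stage is not good contributes $o(1)$ to the MSD, because $\|\w(n)\|\le N$ and $E\|\w_0(n)\|^4=O(1)$. The operation count was given in Section II.
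\end{proof}

Theorems \ref{thm:low} and \ref{thm:up} show that the optimal time-averaged MSD converges to $J^*$ over every horizon $n$ with $T\ll n\le N^A$, and that restricting to filters of linear cost does not change the limit.

For comparison, no filter that is affine in $d$ given $x$ can track in this regime when $\mu$ is symmetric under $f\mapsto-f$. This class includes LMS and RLS. Indeed, given $x$, we have $\Cov(\w_0(n),d(t))=c_{n,t}\x(t)/N$, with $|c_{n,t}|\le K^2$ and $c_{n,t}=0$ for $n-t\ge T$. Also $\Cov(d)\succeq\sigma_v^2\mathbf I$. The MSD at times $n\ge T$ is thus at least $P-(T+1)K^4\sigma_x^2/(N\sigma_v^2)=P-o(1)$.

The results have definite limits. The system starts from rest, and Theorem \ref{thm:up} covers every polynomial horizon but not an infinite one. We make no claim about acquiring a system that is already active, which resembles the static problem. The filter uses $S_x$, $\sigma_v^2$ and the scales $s$ and $T$. Finally, the $l_0$-RLS recursion itself obeys Theorem \ref{thm:low}, but we have not determined how far it is from the bound.

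\end{document}
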